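# Poor Basins Have Exponentially Small Volume at Nearly Minimal Width in Shallow ReLU Networks on High-Dimensional Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the squared loss of a bias-free network with one hidden layer of $m$ ReLU neurons, on $n$ Gaussian inputs of large dimension $d$, where $d\le n\le d^2/\mathrm{polylog}(d)$. Fitting generic labels takes $m\ge n/d$ neurons, while a worst-case guarantee of descent paths takes $m\approx n$. We show that, in terms of volume, the smaller width suffices up to logarithms.

If $m\ge (n/d)\,\mathrm{polylog}(d)$, then with high probability all hidden weights outside a set of Gaussian measure $\exp(-md/\mathrm{polylog}(d))$ have a descent path to zero loss, simultaneously for all output weights and all labels. A bound of the same form holds conditionally on every positive loss level, for bounded labels outside a set of exponentially small Lebesgue measure. For such labels, each of these sublevel sets has one giant component, which contains global minima. Two samples from the Gibbs measure, at any temperature, are with overwhelming probability connected without a barrier.

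## 1 Introduction

Two widths are associated with a shallow ReLU network on $n$ inputs in $\mathbb R^d$. At $m\approx n/d$ it can fit arbitrary labels on generic inputs. At $m\ge n$ every choice of weights has a path of non-increasing loss to a global minimum (Venturi et al., 2019). Sharifnassab et al. (2020) showed that the second width is essentially necessary, by constructing training sets of size $m+2d-2$ with poor local minima from which no such path exists. They asked in which regime of over-parameterization the basins of poor minima have considerable volume.

The difficult part of this question concerns low loss. Weights of low loss may have probability exponentially small in $n$ under the initialization, so a property of most initial weights says nothing about them. We therefore ask what fraction of *each sublevel set* has no descent path. For Gaussian inputs with $d\le n\lesssim d^2$ and typical bounded labels, we show that this fraction is exponentially small once $m$ exceeds $n/d$ by logarithmic factors.

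### 1.1 Background

Interpolation with $O(n/d)$ neurons goes back to Baum (1988). See Soudry and Hoffer (2017) and Bubeck et al. (2020) for ReLU versions. The known guarantees of descent paths and connected sublevel sets for general data need width of order $n$ (Venturi et al., 2019; Nguyen, 2021; Wang et al., 2022).

The closest earlier work is Soudry and Hoffer (2017). In the same regime as ours, up to logarithms, they show that regions containing poor *differentiable* minima have exponentially small volume relative to regions containing global minima. Karhadkar et al. (2024) show that most activation regions contain no poor differentiable minimum. These results concern single activation regions. A basin may extend over many regions, and the minima of Sharifnassab et al. are not differentiable, so neither result provides descent paths.

Safran and Shamir (2016) obtain monotone paths from random weights by a rescaling argument, which needs the initial loss to exceed that of the zero network. Montanari and Zhong (2022) show that the Jacobian at random weights is well conditioned at nearly minimal width. Such rank conditions fail with probability at least $2^{-m}$, since an input may activate no neuron. For $m\ll n$ this is far too large for our purpose.

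Another line of work connects solutions up to an increase in loss that is controlled by the width, by dropout stability, or by the quality of sub-networks (Freeman and Bruna, 2017; Kuditipudi et al., 2019; Shevchenko and Mondelli, 2020; Nguyen et al., 2021; Baturin, 2026). We borrow from it the idea of dropping some neurons and reusing them.

### 1.2 Our contributions

Under the assumptions in (1) below, we identify one set of weights, independent of the labels, any two points of which are joined without a barrier and every point of which has a descent path to zero loss. Its complement has measure exponentially small in the number of *parameters*, up to logarithms (Theorem 1). This rate survives conditioning on the loss (Theorem 2).

The main tool is an exact compensation principle. A group of nearly orthogonal neurons can reproduce a prescribed bounded curve of output changes, on all but a few inputs, while crossing many activation boundaries.

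### 1.3 Outline

Section 2 gives the model and Section 3 the results. Section 4 contains the proofs, with technical steps deferred to the appendices. Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Model

The inputs $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors and form the rows of $X$. The weights are $\theta=(W,v)$, where $W$ has rows $w_1,\dots,w_m\in\mathbb R^d$ and $v\in\mathbb R^m$. With $\sigma(z)=\max(z,0)$ and labels $y\in\mathbb R^n$, put
$$\hat y(\theta)=\sum_{r=1}^m v_r\,\sigma(Xw_r),\qquad F(\theta)=|\hat y(\theta)-y|^2 .$$
Volume is measured by the standard initialization $\mu$, under which $w_r\sim N(0,I_d/d)$ and $v_r\sim N(0,1/m)$ independently.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $|\cdot|_F$, $|\cdot|_*$ for the operator, Frobenius and nuclear norms. The matrix $X_I$ consists of the rows indexed by $I$, and $S_I$ is their span. The entrywise product is $\circ$, and $D_\beta=\mathrm{diag}(\beta)$.

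### 2.2 Properties of the landscape

A *descent path* is a continuous path of weights along which $F$ does not increase. A path is *neutral* if $\hat y$ is constant along it. Neuron $r$ is *idle* if $v_r=0$. Let $L=4\lceil n/(d-1)\rceil$.

**Definition 1 (Main valley).** *The main valley $\mathcal G$ is the set of weights that are joined by a neutral path to weights with at least $L$ idle neurons.*

This set depends on $X$ but not on $y$. It is semi-algebraic by Hardt's triviality theorem (Bochnak et al., 1998), hence measurable. The following lemma is proved in Appendix A.

**Lemma 1.** *Suppose that any $d$ inputs are linearly independent and that $m\ge3L$.*

*(a) Every vector with at most $d-1$ non-zero entries is the output of four neurons.*

*(b) For every $y$, every $\theta\in\mathcal G$ has a descent path to zero loss.*

*(c) Any $\theta,\theta'\in\mathcal G$ are joined by a path along which $\hat y$ stays in the segment $[\hat y(\theta),\hat y(\theta')]$. In particular, $F\le\max(F(\theta),F(\theta'))$ on this path.*

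## 3 Main results

Throughout, $\ell=\log d$, the dimension $d$ exceeds an absolute constant, and
$$d\le n\le \frac{d^2}{\ell^{60}},\qquad m\ge \frac nd\,\ell^{60},\qquad \Gamma\triangleq\frac{md}{\ell^{30}} .\tag{1}$$
Note that $\Gamma\ge n\ell^{30}$. We have not optimized the exponents.

**Theorem 1.** *Assume (1). With probability at least $1-1/d$ over $X$, there is a set $\mathcal W$ of hidden weights such that*
$$\mu(W\notin\mathcal W)\le e^{-\Gamma}\qquad\text{and}\qquad \mathcal W\times\mathbb R^m\subseteq\mathcal G .$$
*In particular, for every $W\in\mathcal W$, every $v$ and every $y$, there is a descent path from $(W,v)$ to zero loss.*

**Theorem 2.** *Assume (1). With probability at least $1-1/d$ over $X$, there is a set $\mathcal N\subset\mathbb R^n$ of Lebesgue measure at most $e^{-\Gamma/4}$ such that, for all $y\notin\mathcal N$ with $|y|_\infty\le d^{1/3}$,*
$$\mu\big(\theta\notin\mathcal G\ \big|\ F(\theta)\le t\big)\le e^{-\Gamma/4}\qquad\text{for every }t>0.\tag{2}$$
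*For $t\ge e^{-\ell^2}$, the condition $y\notin\mathcal N$ is not needed.*

By Lemma 1, one path component of $\{F\le t\}$ then carries all but an $e^{-\Gamma/4}$ fraction of its measure, and this component contains global minima. The weights with no descent path to zero loss, taken over all poor basins together, carry at most an $e^{-\Gamma/4}$ fraction.

The labels may depend on $X$ in any way. Independent Gaussian label noise of standard deviation $d^{-100}$ already avoids $\mathcal N$ with probability at least $1-e^{-\Gamma/5}$.

For reaching zero loss, the width in (1) is optimal up to logarithms. Indeed, the attainable outputs form a finite union of Lipschitz images of $\mathbb R^{md}$, which is a null set if $md<n$.

Let $\pi_b\propto e^{-bF}\mu$ be the Gibbs measure at inverse temperature $b>0$. It is also the Bayesian posterior under Gaussian label noise.

**Corollary 1.** *(a) Whenever (2) holds, $\pi_b(\mathcal G)\ge1-e^{-\Gamma/4}$ for every $b$. Hence two independent samples from $\pi_b$ are joined without a barrier with probability at least $1-2e^{-\Gamma/4}$.*

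*(b) On the event of Theorem 1, consider a Markov process that preserves $\pi_b$ and starts from $\mu$. For any $F_0$ and any $T$ fixed times, the probability that it is outside $\mathcal G$ at one of these times is at most $\mu(F>F_0)+Te^{bF_0-\Gamma}$.*

Part (b) is aimed at Langevin dynamics and uses a standard change of measure. See Tsipory et al. (2026) for related thermodynamic arguments.

## 4 Proof of the main results

We make $L$ neurons idle while a second group, the *reservoir*, cancels the resulting change of output. Subsection 4.2 introduces the geometric property that a reservoir needs. Subsection 4.3 proves the compensation principle. Subsections 4.4 and 4.5 deduce the theorems.

### 4.1 Preliminaries

The letters $c,C$ denote positive absolute constants. Put
$$k=\Big\lceil\frac d{\ell^4}\Big\rceil,\quad K=\Big\lfloor\frac d{\ell^2}\Big\rfloor,\quad \varepsilon=\ell^{-14},\quad M=\Big\lceil\frac nd\ell^{21}\Big\rceil,\quad \rho=\frac{M}{\ell^{16}}\sqrt{\frac dn}.$$
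Then $M\le 2d\ell^{-39}$, $L\le 9n/d$ and $\rho\ge\ell^5\sqrt{n/d}$.

A vector $\beta\in\mathbb R^n$ is *spread* if $|\beta|=1$ and $|\beta|_\infty\le k^{-1/2}$. We call $X$ *regular* if the following hold.

- **(r1)** Any $d$ rows are linearly independent, and $\|X\|\le3\sqrt n$.
- **(r2)** For $|I|\le K$, all singular values of $X_I$ lie in $[\sqrt d/2,\,2\sqrt d]$.
- **(r3)** For each $w\ne0$, at most $4d$ indices satisfy $|w\cdot x_i|\le d^{-5}|w|$.

**Lemma 2.** *$X$ is regular with probability at least $1-e^{-cd}$. A regular $X$ has the following properties.*

*(a) $\|D_\beta X\|\le2\ell^2$ for every spread $\beta$.*

*(b) If $|w|\le1$ and $J=\{i:|w\cdot x_i|>\ell^3\}$, then $|J|\le4d/\ell^6$ and $\sum_{i\in J}|w\cdot x_i|\le4d/\ell^3$.*

*(c) If $|E|\le k$ and $b\in\mathbb R^E$, there is $z$ with $X_Ez=b$ and $|X_{E^c}z|_\infty\le4|b|/\sqrt k$.*

The proof is in Appendix B.

### 4.2 A geometric property of frames

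A *slope vector* at $w$ is an $a\in[0,1]^n$ with $a_i=1$ when $w\cdot x_i>0$ and $a_i=0$ when $w\cdot x_i<0$. The vectors $X^T(a\circ\beta)$ thus include all generalized gradients of $w\mapsto\beta\cdot\sigma(Xw)$.

**Definition 2 (Good frame).** *An $M\times d$ matrix $Q$ with orthonormal rows $q_r$ is a good frame if it has two properties.*

- **(p1)** *Let $|I|\le K$, and let $\beta$ be spread and vanish on $I$. Whenever $|w_r-q_r|\le2\varepsilon$ and $a_r$ is a slope vector at $w_r$ for each $r$,*
$$\sum_{r=1}^M\mathrm{dist}\big(X^T(a_r\circ\beta),\,S_I\big)\ge \frac{M\sqrt d}{100}.$$
- **(p2)** *For all but at most $k/4$ indices $i$, at least $M/8$ rows satisfy $q_r\cdot x_i\ge1$.*

Property (p1) says that no spread residual can make all neurons near the frame almost stationary, even if they sit on kinks.

**Proposition 1.** *For every fixed $Q$ with orthonormal rows,*
$$\Pr(X\text{ is regular and }Q\text{ is not good})\le e^{-Md/\ell^8}.$$

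The proof is in Appendix C.

### 4.3 Exact compensation

In this subsection $X$ is regular, $Q$ is good, and $|w_r-q_r|\le\varepsilon$ for $r=1,\dots,M$. Call an index $i$ *covered* if $w_r\cdot x_i\ge1/2$ for at least $M/10$ values of $r$. Let $E$ be a set of at most $k$ indices that contains all uncovered ones, and let $P$ be the projection onto $S_E^\perp$.

**Lemma 3.** *For every $\alpha\neq0$ vanishing on $E$, there are $s_r\in(0,1]$ and $\gamma_r\ge0$ with $\sum_rs_r\gamma_r\ge4\rho|\alpha|_1$, such that $|PX^T(a\circ\alpha)|\ge\gamma_r$ for every slope vector $a$ at every point of the closed ball $B(w_r,s_r)$.*

The proof is in Appendix D.

**Proposition 2.** *Let $|v_r|\ge1$ for $r=1,\dots,M$. Let $g:[0,1]\to\mathbb R^n$ be continuous and semi-algebraic, with $g(0)=0$, $|g(t)|_\infty\le\rho$, and $g(t)$ vanishing on $E$. Then the set*
$$Z=\Big\{(t,W'):\ |w_r'-w_r|\le2\ \text{for all }r,\quad \hat y(W',v)=\hat y(W,v)+g(t)\Big\}$$
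*contains a path from $(0,W)$ to a point with $t=1$.*

*Proof.* For $\eta>0$ let $\sigma_\eta(z)=(z+\sqrt{z^2+\eta^2})/2$. Let $\mathcal B$ be the unit $\ell_1$-ball of $\mathbb R^{E^c}$, and put $\varphi_\alpha(u)=\alpha\cdot\sigma_\eta(Xu)$ for $\alpha\in\mathcal B$. Fix a smooth $\kappa\ge0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $u_r(\alpha)$ be the position at time $1/\eta$ of the flow
$$\dot u=\mathrm{sign}(v_r)\,\kappa(|u-w_r|)\,P\nabla\varphi_\alpha(u),\qquad u(0)=w_r .$$
It is continuous in $\alpha$ and lies within distance $2$ of $w_r$. Define
$$\Phi(\alpha)=\sum_rv_r\big[\sigma_\eta(Xu_r(\alpha))-\sigma_\eta(Xw_r)\big].$$
This vector vanishes on $E$, and
$$\alpha\cdot\Phi(\alpha)=\sum_r|v_r|\int_0^{1/\eta}\kappa\,|P\nabla\varphi_\alpha|^2 ,\tag{3}$$
where the integrals are taken along the flows. In particular, $\Phi(\alpha)=0$ forces $u_r(\alpha)=w_r$ for all $r$.

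We claim that for all small $\eta$,
$$\alpha\cdot\Phi(\alpha)>\rho\quad\text{whenever }|\alpha|_1=1.\tag{4}$$
Otherwise, take counterexamples with $\eta_j\to0$ and $\alpha_j\to\alpha$, and apply Lemma 3 to $\alpha$. If $u_j\to u$, every limit point of $\sigma'_{\eta_j}(Xu_j)$ is a slope vector at $u$. By compactness, $|P\nabla\varphi_{\alpha_j}|\ge\gamma_r/2$ on $B(w_r,s_r)$ for large $j$.

The functions $\varphi_{\alpha_j}$ are uniformly bounded on this ball. So if $\gamma_r>0$ and $j$ is large, the flow leaves the ball before time $1/\eta_j$, and contributes at least $s_r\gamma_r/2$ to (3). The total is at least $2\rho$, a contradiction.

We now use the theorem of Browder (1960). If $\mathcal B$ is compact, convex and finite-dimensional, and $f:[0,1]\times\mathcal B\to\mathcal B$ is continuous, then $\{(t,\alpha):f(t,\alpha)=\alpha\}$ has a connected component that meets both $t=0$ and $t=1$.

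Let $f(t,\alpha)$ be the Euclidean projection of $\alpha+g(t)-\Phi(\alpha)$ onto $\mathcal B$. At a fixed point, $g(t)-\Phi(\alpha)$ lies in the normal cone of $\mathcal B$ at $\alpha$, so $\alpha\cdot\Phi(\alpha)\le\alpha\cdot g(t)\le\rho$. By (4), $\alpha$ is an interior point, and therefore $\Phi(\alpha)=g(t)$.

The image of Browder's component under $(t,\alpha)\mapsto(t,(u_r(\alpha))_r)$ is compact and connected. It contains $(0,W)$, by the remark after (3), and it meets $t=1$. Along a sequence $\eta\to0$ these sets converge in Hausdorff distance. The limit is connected, contains $(0,W)$ and meets $t=1$. It lies in $Z$ because $\sigma_\eta\to\sigma$ uniformly. Finally, $Z$ is semi-algebraic, so its connected components are path connected (Bochnak et al., 1998). ∎

The parameter $t$ need not be monotone along this path. This does no harm, since we only use the path to keep the total output constant.

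### 4.4 Proof of Theorem 1

**Lemma 4.** *Let $X$ be regular. Suppose that a network contains $2M$ neurons with unit hidden weights, of which $M$ (the reservoir) lie within $\varepsilon$ of the respective rows of a good frame. Suppose that none of the other $M$ (the donors) has a larger $|v_r|$ than any reservoir neuron. Then the network belongs to $\mathcal G$.*

*Proof.* If a reservoir neuron is idle, so are all $M\ge L$ donors. Otherwise, since $\mathcal G$ is invariant under multiplying $v$ by a non-zero scalar, we may assume that $|v_r|\ge1$ in the reservoir, that $|v_r|\le1$ for the donors, and that five donors have $v_r\ge0$. A neutral path gives these five output weight $1$ and hidden weights $u_0,\dots,u_4$ of norm at most $1$.

Let $E$ consist of the uncovered indices and those with $|u_j\cdot x_i|>\ell^3$ for some $j$. By Lemma 2(b), for each reservoir neuron at most $4d/\ell^6$ indices satisfy $|(w_r-q_r)\cdot x_i|>1/2$. So at most $160d/\ell^6$ indices satisfy this for $M/40$ or more reservoir neurons. Together with (p2), this gives
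$$|E|\le k/4+180d/\ell^6\le k .$$

We prescribe a piecewise linear motion of the donors in two stages.

*Stage 1: four idle neurons.* By (r2) and Lemma 2(c), there are $z',z''$ with
$$X_Ez'=\sigma(X_Eu_0),\qquad X_Ez''=\sum_{j=0}^4\sigma(X_Eu_j),$$
whose pre-activations outside $E$ are at most $40\ell^2$ in absolute value. Move $u_0$ linearly to $z'$. Then move it linearly to $z''$, while the other four output weights decrease linearly to zero. The total output of the five neurons is constant on $E$, and stays in $[0,5\ell^3]$ elsewhere.

*Stage 2: $L$ idle neurons.* Take a set $R$ of $2L$ further donors. Let $E'$ be the union of $E$ and $\{i:\sum_{r\in R}(w_r\cdot x_i)^2>2L\ell^6\}$. By (r2), the latter set has fewer than $K$ elements, so $|E'|\le d-1$.

By Hoeffding's inequality and a union bound over $i$, there are signs $\xi_r$ such that
$$e=\sum_{r\in R}\xi_rv_r\,\sigma(Xw_r)$$
satisfies $|e_i|\le\ell^4\sqrt L$ outside $E'$. After a global sign change, at least $L$ of the signs equal $-1$.

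Move $v_r$ linearly to $(1+\xi_r)v_r$ for $r\in R$. This makes $L$ neurons idle and changes the output linearly by $e$. By Lemma 1(a), the four idle neurons of Stage 1 can cancel this change on $E'$ without affecting other inputs. To do so, position their hidden weights beforehand and scale their output weights linearly.

*Compensation.* Throughout both stages, the change in the donors' output vanishes on $E$. Elsewhere it is at most $5\ell^3+\ell^4\sqrt L\le\rho$ in absolute value. Let $g(t)$ be the negative of this change at time $t$ of the motion. Follow the path of Proposition 2, keeping the donors at their positions for the current $t$. This path is neutral and ends with at least $L$ idle neurons. ∎

To prove Theorem 1, split off $\lfloor m/3M\rfloor$ disjoint groups of $3M$ neurons. In one group, let $\omega_r=w_r/|w_r|$, and let $q_r$ be the Gram–Schmidt orthonormalization of these vectors. Call the group *successful* if at most $M$ indices have $|\omega_r-q_r|>\varepsilon$, and every $M$ of the $q_r$ form a good frame.

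The distance $|\omega_r-q_r|$ is at most twice the norm of the projection of $\omega_r$ onto the span of its predecessors. Since $M=o(\varepsilon^2d)$, concentration on the sphere shows that it exceeds $\varepsilon$ with conditional probability at most $e^{-c\varepsilon^2d}$. Proposition 1 therefore gives, jointly over $X$ and $W$,
$$\Pr(X\text{ is regular and the group fails})\le2^{3M}\big(e^{-c\varepsilon^2Md}+e^{-Md/\ell^8}\big)\le e^{-2Md/\ell^{29}} .$$
By Lemma 2 and Markov's inequality, with probability $1-o(1/d)$ the matrix $X$ is regular and a group fails with conditional probability at most $e^{-Md/\ell^{29}}$.

Given such an $X$, the groups are independent. Let $\mathcal W$ be the event that some group is successful. Then
$$\mu(W\notin\mathcal W)\le\exp\Big(-\frac{Md}{\ell^{29}}\Big\lfloor\frac m{3M}\Big\rfloor\Big)\le e^{-\Gamma}.$$

Let $W\in\mathcal W$ and let $v$ be arbitrary. Normalize the hidden weights of a successful group by a neutral rescaling. Choose $2M$ of its neurons with $|\omega_r-q_r|\le\varepsilon$, and take the $M$ with the largest $|v_r|$ as the reservoir. Lemma 4 gives $(W,v)\in\mathcal G$. ∎

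### 4.5 Proofs of Theorem 2 and Corollary 1

Let $\mathrm{vol}(s)$ be the volume of a ball of radius $s$ in $\mathbb R^n$. The next lemma is proved in Appendix E.

**Lemma 5.** *With probability $1-o(1/d)$ over $X$, for all $|y|_\infty\le d^{1/3}$ and $0<s\le1$,*
$$\mu(|\hat y-y|\le s)\ge e^{-\Gamma/10}\,\mathrm{vol}(s).$$

Work on this event and on the event of Subsection 4.4. The measure $\lambda(A)=\mu(\theta\notin\mathcal G,\ \hat y\in A)$ on $\mathbb R^n$ has mass at most $e^{-\Gamma}$. Put
$$\mathcal N=\big\{y:\ \lambda(B(y,s))>e^{-\Gamma/2}\,\mathrm{vol}(s)\text{ for some }s\in(0,1]\big\}.$$
By the Vitali covering lemma, $\mathcal N$ has measure at most $5^ne^{-\Gamma/2}\le e^{-\Gamma/4}$.

If $y\notin\mathcal N$ and $t\le1$, Lemma 5 bounds the left side of (2) by $e^{-\Gamma/2+\Gamma/10}$. If $t\ge e^{-\ell^2}$, then for every $y$ with $|y|_\infty\le d^{1/3}$ the left side is at most
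$$e^{-9\Gamma/10}\big/\mathrm{vol}(e^{-\ell^2/2})\le e^{-9\Gamma/10+n\ell^2}\le e^{-\Gamma/4}.$$
This proves Theorem 2.

Corollary 1(a) follows from (2) and the identity $e^{-bF}=\int_0^\infty be^{-bt}\mathbf 1(F\le t)\,dt$. For (b), the restriction of $\mu$ to $\{F\le F_0\}$ is dominated by the invariant measure $e^{b(F_0-F)}\mu$. This measure gives the complement of $\mathcal G$ mass at most $e^{bF_0-\Gamma}$. A union bound over the $T$ times finishes the proof. ∎

## 5 Discussion

Excluding poor basins for all training sets takes about one neuron per sample. For Gaussian inputs in the range (1) and the labels of Theorem 2, making them negligible at every loss level takes about one *parameter* per sample, up to logarithms. The connectivity obtained is exact, and no dropout stability is assumed of the endpoints.

The results are asymptotic, and the logarithmic factors are large. We expect that $m\ge Cn/d$ suffices. The upper bound on $n$ ensures $M\ll d$, so that a reservoir fits near an orthonormal frame. Larger samples need a different proof of (p1). Finally, our paths come from a fixed point theorem. We do not claim that gradient descent follows them, or that Langevin dynamics mixes quickly within the main valley.

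# Appendices

## A Proof of Lemma 1

(a) This is a version of Baum's construction. Let $b=b^+-b^-$, with $b^\pm\ge0$, be supported on $J$, where $|J|\le d-1$. Choose $a$ with $a\cdot x_i=0$ exactly for $i\in J$, and $z^\pm$ with $X_Jz^\pm=b_J^\pm$. For large $A$,
$$b=\sigma(X(Aa+z^+))+\sigma(X(Aa-z^+))-\sigma(X(Aa+z^-))-\sigma(X(Aa-z^-)).$$

(b) By (a), $L$ neurons can represent any $z\in\mathbb R^n$. Given $L$ idle neurons, move their hidden weights to such a representation. Then move $v$ linearly to the output weights of this representation, padded with zeros. The output travels along the segment to $z$. Take $z=y$.

(c) After neutral paths, $\theta$ and $\theta'$ have idle sets $R$ and $R'$ of size $L$. Choose $R''$ of size $L$ disjoint from both. As in (b), transfer the first network to $R$ without changing its output, and then to a fixed representation of $\hat y(\theta')$ on $R''$. Transfer the second network neutrally to $R'$, and then to the same representation on $R''$. The two endpoints differ only in the hidden weights of idle neurons. ∎

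## B Proof of Lemma 2

For a $j\times p$ standard Gaussian matrix with $j\le p$, the expected extreme singular values lie in $[\sqrt p-\sqrt j,\sqrt p+\sqrt j]$. All singular values lie within $t$ of this interval with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives the norm bound in (r1), and the independence holds almost surely. It also gives (r2), since there are only $e^{O(d/\ell)}$ sets $I$.

For (r3), take a $d^{-6}$-net of the unit sphere with at most $(3d^6)^d$ points. Under (r2) we have $|x_i|\le2\sqrt d$. A violation therefore yields a net point with $4d$ pre-activations of size at most $2d^{-5}$. This has probability at most $(3d^6)^d(2nd^{-5})^{4d}\le e^{-d}$.

(a) The vector $(\beta_i^2)$ is a convex combination of uniform distributions on $k$-element sets. So (r2) gives $\|D_\beta X\|^2\le4d/k\le4\ell^4$.

(b) Since $K\ell^6>4d$, (r2) gives $|J|<K$, and then $\sum_{i\in J}(w\cdot x_i)^2\le4d$. Both bounds follow.

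(c) We use the block argument of Candès et al. (2006). Let $X^T\alpha=0$. Sort the coordinates outside $E$ by decreasing $|\alpha_i|$ into blocks $I_1,I_2,\dots$ of size $k$. By (r2),
$$\tfrac{\sqrt d}2|\alpha_E|\le|X^T\alpha_{E\cup I_1}|\le2\sqrt d\sum_{j\ge2}|\alpha_{I_j}|\le2\sqrt{d/k}\;|\alpha_{E^c}|_1 .$$
By linear programming duality, the minimum of $|X_{E^c}z|_\infty$ subject to $X_Ez=b$ equals $\max\{b\cdot\alpha_E:X^T\alpha=0,\ |\alpha_{E^c}|_1\le1\}$. This is at most $4|b|/\sqrt k$. ∎

## C Proof of Proposition 1

Put $\tau=\ell^{-3}$, $\delta=10^{-6}$ and $\varepsilon'=2\varepsilon/\sqrt\delta$. Fix a smooth non-decreasing $\psi$ that equals $0$ on $(-\infty,-\tau]$ and $1$ on $[\tau,\infty)$, with $\psi-1/2$ odd and $|\psi^{(j)}|\le C\tau^{-j}$ for $j=1,2$. For an $M\times d$ matrix $H$ with rows $h_r$, define
$$\Psi(\beta,H)=\sum_{i,r}\beta_i\,\psi(q_r\cdot x_i)\,(h_r\cdot x_i).$$
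We find test directions $H$ that make $\Psi$ large, and then transport them from $Q$ to the perturbed weights. All failure probabilities below refer to the intersection with the event that $X$ is regular.

### Step 1: three elementary events

The variables $q_r\cdot x_i$ are independent standard Gaussians. Since $\Pr(N(0,1)\ge1)>1/8$, property (p2) fails with probability at most $n^ke^{-cMk}$.

By Chernoff's bound, with failure probability at most $n^ke^{-c\tau Mk}$, every set of $k$ indices $i$ has at most $3\tau Mk$ pairs $(r,i)$ with $|q_r\cdot x_i|\le2\tau$. Let $\beta$ be spread and $|w_r-q_r|\le2\varepsilon$. Averaging over $k$-element sets and using Lemma 2(a), we get
$$V(\beta,W)\triangleq\sum_{i,r}\beta_i^2\,\mathbf 1(|w_r\cdot x_i|\le\tau)\le3\tau M+\tau^{-2}\sum_r|D_\beta X(w_r-q_r)|^2\le4\tau M .\tag{5}$$

By the $\chi^2$ tail bound, $|QX_I^T|_F^2\le\delta Md/4$ for all $|I|\le K$, with failure probability at most $e^{-cMd}$. Write $P_S$ for the projection onto a subspace $S$. Then (r2) gives
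$$|QP_{S_I}|_F^2\le\delta M .\tag{6}$$

### Step 2: test directions at the frame

Let $N_I$ be the space of vectors orthogonal to $S_I$ and to all $q_r$.

**Claim 1.** *The following fails with probability at most $e^{-cMk}$. For every $|I|\le K$, every spread $\beta$ vanishing on $I$, and every subspace $N\subseteq N_I$ of codimension at most $4\delta M$ in $N_I$, there is $H$ with rows in $N$ such that $\|H\|\le1$ and $\Psi(\beta,H)\ge0.03M\sqrt d$.*

*Proof.* Fix $I$ and $\beta$. Let $B=AD_\beta$, where $A_{ri}=2\psi(q_r\cdot x_i)-1$. The entries of $A$ are independent, symmetric and bounded by $1$, with variance at least $1-\tau$. Hence $|B|_F^2\le M$, and
$$\mathbb E|B|_F^2\ge(1-\tau)M,\qquad \mathbb E\,\mathrm{tr}(BB^T)^2\le M+M^2/k\le2M .$$
With probability above $1/2$, we have both $|B|_F^2\ge M/2$ and $\mathrm{tr}(BB^T)^2\le8M$. Hölder's inequality then gives
$$|B|_*\ge|B|_F^3\big/\sqrt{\mathrm{tr}(BB^T)^2}\ge M/8 .$$

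A convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/16\Lambda^2}$ (Talagrand, 1996). The map $A\mapsto|AD_\beta|_*$ is convex and $\sqrt{M/k}$-Lipschitz. So $|B|_*\ge M/10$, with failure probability at most $4e^{-cMk}$.

Condition on $X_I$ and on a value of $QX^T$ for which $|B|_*\ge M/10$. The vectors $P_{N_I}x_i$, $i\notin I$, are independent standard Gaussians in a space of dimension $p\ge d-M-K$. Put $Y=BXP_{N_I}$. The singular value decomposition of $B$ gives
$$\mathbb E|Y|_*\ge|B|_*(\sqrt p-\sqrt M)\ge M\sqrt d/11,\qquad \mathbb E|Y|_F\le\sqrt{Md}.$$

Let $\mathcal D(Y)$ be the nuclear distance from $Y$ to the matrices of rank at most $M/10^4$. Then $\mathcal D(Y)\ge|Y|_*-\sqrt M\,|Y|_F/100$, so $\mathbb E\mathcal D(Y)\ge0.08M\sqrt d$. As a function of the Gaussian vectors, $\mathcal D(Y)$ is Lipschitz with constant $|B|_F\le\sqrt M$. Hence $\mathcal D(Y)\ge0.07M\sqrt d$, with failure probability at most $e^{-cMd}$.

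Take a union bound over $I$ and over a $d^{-10}$-net of the allowed vectors $\beta$. There are $e^{Cn\ell}$ choices, whereas $Mk\ge n\ell^{17}$. Since $\mathcal D(Y)$ is $M\|X\|$-Lipschitz in $\beta$, we get $\mathcal D(Y)\ge0.06M\sqrt d$ for all $I$ and $\beta$.

Finally, $Y-2\psi(QX^T)D_\beta XP_N$ has rank at most $4\delta M+1\le M/10^4$. So $|\psi(QX^T)D_\beta XP_N|_*\ge0.03M\sqrt d$. Duality between the nuclear and operator norms provides $H$. ∎

### Step 3: comparison with perturbed weights

Let $W,T,H$ be $M\times d$ matrices with rows $w_r,t_r,h_r$. Call $(\beta,W,T,H)$ *admissible* if:

- $\beta$ is spread, and $|w_r-q_r|\le2\varepsilon$ for all $r$;
- $\|T\|,\|H\|\le1$, $\|T-H\|\le4\varepsilon'$, $TW^T=0$ and $HQ^T=0$;
- some subspace $U$ is orthogonal to all rows of $T$ and $H$ and satisfies $\|(W-Q)P_{U^\perp}\|\le\varepsilon'$.

This condition does not involve $X$.

**Claim 2.** *On the event (5), the following fails with probability at most $e^{-Md}$. For every admissible tuple and all slope vectors $a_r$ at $w_r$,*
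$$\Big|\sum_{i,r}\beta_ia_{ri}\,(t_r\cdot x_i)-\Psi(\beta,H)\Big|\le0.02M\sqrt d .$$

*Proof.* First fix an admissible tuple and a corresponding $U$.

*Smoothing the slopes.* Let
$$Z_1=\sum_{i,r}\beta_i\big[\mathbf 1(w_r\cdot x_i>0)-\psi(w_r\cdot x_i)\big](t_r\cdot x_i).$$
Since $TW^T=0$, the variable $Z_1$ is a centered Gaussian conditionally on $WX^T$, with variance at most $V(\beta,W)$. Thus
$$\Pr\big(|Z_1|>M\sqrt d/200,\ V(\beta,W)\le4\tau M\big)\le2e^{-cMd\ell^3}.\tag{7}$$

*Clipping.* Let $\chi$ be smooth and odd, with $\chi(z)=z$ for $|z|\le\ell^3$, $|\chi|\le2\ell^3$, $0\le\chi'\le1$ and $|\chi''|\le1$. By Lemma 2(b), applying $\chi$ to the factors $t_r\cdot x_i$, or to the factors $h_r\cdot x_i$, changes the respective sum by at most
$$Mk^{-1/2}\cdot4d/\ell^3\le4M\sqrt d/\ell.\tag{8}$$

*Moving the weights.* Let $Z_2=\sum_i\beta_if(x_i)$, where
$$f(x)=\sum_r\big[\psi(w_r\cdot x)\chi(t_r\cdot x)-\psi(q_r\cdot x)\chi(h_r\cdot x)\big].$$
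Conditionally on $P_Ux$, the mean of $f(x)$ is zero. Indeed, $t_r\cdot x$ is symmetric and independent of $(P_Ux,w_r\cdot x)$, and likewise for $h_r$ and $q_r$.

The first and second derivatives of $(a,b)\mapsto\psi(a)\chi(b)$ are bounded by $C\ell^9$. Subtracting the gradients of the two sums in $f$ gives
$$|P_{U^\perp}\nabla f(x)|\le C\ell^9\big(\varepsilon\sqrt M+|(W-Q)x|+|(T-H)x|\big).$$
Let $R$ be the matrix obtained by stacking $(W-Q)P_{U^\perp}$ and $T-H$. It satisfies $R=RP_{U^\perp}$, $\|R\|\le C\varepsilon$ and $|R|_F^2\le C\varepsilon^2M$. Moreover,
$$|P_{U^\perp}\nabla f(x)|^2\le C\ell^{18}\big(\varepsilon^2M+|(W-Q)P_Ux|^2+|Rx|^2\big).$$

We use two Gaussian inequalities. The first is $\mathbb Ee^{h-\mathbb Eh}\le\mathbb Ee^{\pi^2|\nabla h|^2/8}$ for smooth $h$ (Pisier, 1986). The second is $\mathbb Ee^{s|Rx|^2}\le e^{2s|R|_F^2}$ for $0\le s\|R\|^2\le1/4$.

Apply them in $U^\perp$ to $h=\zeta\beta_if$, with $\zeta=\pm\ell^2\sqrt d$. The second one applies because $\zeta^2\beta_i^2\ell^{18}\|R\|^2\le C\ell^{-2}$. Multiplying over $i$, we obtain
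$$\mathbb E\big[e^{\zeta Z_2}\mid XP_U\big]\le\exp\big(C\zeta^2\ell^{18}(\varepsilon^2M+V')\big),\qquad V'=\sum_i\beta_i^2|(W-Q)P_Ux_i|^2 .$$
The quantity $V'$ is determined by $XP_U$. For regular $X$, Lemma 2(a) gives $V'\le16\varepsilon^2\ell^4M$, and under this bound the exponent is at most $CMd/\ell^2$. Markov's inequality yields
$$\Pr\big(|Z_2|>M\sqrt d/200,\ X\text{ regular}\big)\le2e^{-cMd\ell^2}.\tag{9}$$

*Uniformity.* The admissible tuples have a Euclidean $d^{-10}$-net consisting of at most $e^{CMd\ell}$ admissible tuples. The bounds (7) and (9) allow a union bound over it.

Given any admissible tuple, let $(\beta^\circ,W^\circ,T^\circ,H^\circ)$ be a nearest net point. With the slopes held fixed, replacing $\beta,T,H$ by their net versions changes each sum by at most $1$.

The slope $a_{ri}$ differs from $\mathbf 1(w^\circ_r\cdot x_i>0)$ only on $J_r=\{i:|w_r^\circ\cdot x_i|\le d^{-9}\}$. By (r3), $|J_r|\le4d$. Splitting $J_r$ into blocks of size $K$ gives $\|X_{J_r}\|\le C\ell\sqrt d$. By (5), changing the slopes costs at most
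$$\sum_r|\beta^\circ_{J_r}|\,\|X_{J_r}\|\le C\ell\sqrt{d\,M\,V(\beta^\circ,W^\circ)}\le CM\sqrt{d/\ell}.$$
Adding this to (7)–(9) gives a total error of $(0.01+o(1))M\sqrt d$. ∎

### Step 4: verification of (p1)

Assume all the events above, and let $I,\beta,W,a_r$ be as in (p1). Put $\Delta=W-Q$. Let $U$ be spanned by the right singular vectors of $\Delta$ with singular values above $\varepsilon'$. Since $|\Delta|_F^2\le4\varepsilon^2M$, we have $\dim U\le\delta M$.

Let $S=U+S_I$, and let a bar denote right multiplication by $P_{S^\perp}$. By (6), $|QP_S|_F^2\le2\delta M$. So there is a subspace $\mathcal A\subseteq\mathbb R^M$ of codimension at most $3\delta M$ on which $|\bar Q^Tz|\ge|z|/2$. Since $\|\bar\Delta\|\le\varepsilon'$, we also have $|\bar W^Tz|\ge|z|/4$ on $\mathcal A$.

Decompose the row space of $\bar W$ orthogonally as $\bar W^T\mathcal A\oplus S'$, where $\dim S'\le3\delta M$. Let $N$ consist of the vectors of $N_I$ orthogonal to $U$ and $S'$. Its codimension in $N_I$ is at most $4\delta M$. For $h\in N$ and $z\in\mathcal A$,
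$$|h\cdot\bar W^Tz|=|h\cdot\bar\Delta^Tz|\le4\varepsilon'|h|\,|\bar W^Tz| .$$
Hence the projection of $h$ onto $S+\mathrm{span}(w_1,\dots,w_M)=S\oplus\bar W^T\mathcal A\oplus S'$ has norm at most $4\varepsilon'|h|$.

Take $H$ from Claim 1, and obtain $T$ by subtracting this projection from each row. The tuple $(\beta,W,T,H)$ is admissible. Each $t_r$ is orthogonal to $S_I$ and has norm at most $1$. Claim 2 now gives
$$\sum_r\mathrm{dist}\big(X^T(a_r\circ\beta),S_I\big)\ge\sum_rt_r\cdot X^T(a_r\circ\beta)\ge0.01M\sqrt d .$$
The failure probabilities sum to at most $e^{-c\tau Mk}\le e^{-Md/\ell^8}$. ∎

## D Proof of Lemma 3

Sort the coordinates outside $E$ by decreasing $|\alpha_i|$ into blocks $I_1,I_2,\dots$ of size $k$. Let $\alpha^{(j)}$ be $\alpha$ with the first $j$ blocks set to zero. If $j\ge1$ and $\alpha^{(j)}$ is not a multiple of a spread vector, then
$$|\alpha^{(j)}|^2<k|\alpha^{(j)}|_\infty^2\le|\alpha_{I_j}|^2,$$
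so $|\alpha^{(j)}|^2\le|\alpha^{(j-1)}|^2/2$. After at most $\lceil6\ell\rceil$ steps we obtain a decomposition $\alpha=\alpha_I+\beta$ with $|I\cup E|\le K$. Here $\beta$ vanishes on $I\cup E$, and it is either a multiple of a spread vector or satisfies $|\beta|\le d^{-2}|\alpha|$.

*Case 1: $\sqrt n\,|\beta|>\ell^{-3/2}|\alpha_I|_1$.* The second alternative is then impossible, and $|\alpha|_1\le2\ell^{3/2}\sqrt n\,|\beta|$. Take $s_r=\varepsilon$, and let $\gamma_r$ be the infimum of $|PX^T(a\circ\alpha)|$ over slope vectors at points of $B(w_r,\varepsilon)$. We have
$$|PX^T(a\circ\alpha)|\ge\mathrm{dist}\big(X^T(a\circ\beta),S_{I\cup E}\big).$$
So (p1) gives $\sum_rs_r\gamma_r\ge\varepsilon M\sqrt d\,|\beta|/100\ge4\rho|\alpha|_1$.

*Case 2: $\sqrt n\,|\beta|\le\ell^{-3/2}|\alpha_I|_1$.* Now $|\alpha|_1\le2|\alpha_I|_1$. Fix $r$, and list as $b_1\ge b_2\ge\cdots$ the values $|\alpha_i|$ for $i\in I$ with $w_r\cdot x_i\ge1/2$. If the list is empty, take $s_r=1$ and $\gamma_r=0$. Otherwise, choose $j$ to maximize $jb_j$, so that $jb_j\ge\sum_pb_p/(1+\ell)$, and put $s_r=\sqrt{j/d}/10$.

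For $w\in B(w_r,s_r)$, (r2) gives $|X_I(w-w_r)|^2\le j/25$. So at least half of the first $j$ listed inputs have positive pre-activation at $w$. By (r1), and by (r2) applied to $I\cup E$, we may take
$$\gamma_r=\max\big(0,\ b_j\sqrt{jd/8}-3\sqrt n\,|\beta|\big).$$
Then $s_r\gamma_r\ge jb_j/30-3\sqrt n\,|\beta|$. Every $i\in I$ is covered, so summing over $r$ gives
$$\sum_rs_r\gamma_r\ge\frac{M|\alpha_I|_1}{300(1+\ell)}-3M\sqrt n\,|\beta|\ge\frac{cM|\alpha|_1}\ell\ge4\rho|\alpha|_1 .\qquad∎$$

## E Proof of Lemma 5

Fix any $Q$ with orthonormal rows. Consider the event that $X$ is regular, $Q$ is good, every index is covered by the rows of $Q$, and $|q_r\cdot x_i|\ge d^{-5}$ for all $r,i$. The last two conditions fail with probability at most $ne^{-cM}+Mnd^{-5}$. So the event has probability $1-o(1/d)$. On it, Subsection 4.3 applies with $W=Q$ and $E=\emptyset$.

*The other neurons.* Let $y^0$ be the output of all but the first $3M$ neurons. Under $\mu$, each coordinate of $y^0$ has eighth moment at most $C$, because $|x_i|\le2\sqrt d$. Since $n\le d^2$, we have $|y^0|_\infty\le d^{1/3}$ with probability at least $1/2$. Condition on such a value of these neurons.

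*An exact fit with small weights.* Put $\nu=2d^{1/3}/\rho$. Then $2/d\le\nu\le d$ and $M\nu^2\le4d^{2/3}\ell^{11}$. Proposition 2, with $g(t)=t(y-y^0)/\nu$, gives $W^*$ with rows of norm at most $3$ and
$$\hat y(W^*,\mathbf 1)=\hat y(Q,\mathbf 1)+(y-y^0)/\nu .$$
Give the three blocks of $M$ neurons hidden weights $W^*,Q,Q$ and output weights $\nu,-2\nu,\nu$. The total output is exactly $y$.

*A neighborhood of this fit.* Replace the hidden weights of the third block by $Q+\Delta$. Let all other parameters of the three blocks range over a ball of radius $d^{-20}$ around the values above. For $|\Delta|_F\le2d^{-7}$ no activation in the third block changes. The output is therefore $y+e+J\Delta$, where $e$ and the linear map $J$ depend only on the other parameters, and $|e|\le d^{-16}$.

The blocks of $J^T\alpha$ are $v_rX^T(a_r\circ\alpha)$, where $a_r$ is the slope vector at $q_r$. Lemma 3 gives $\sum_r|X^T(a_r\circ\alpha)|\ge|\alpha|$. With (r1), it follows that all $n$ singular values of $J$ lie in $[d^{-2},d^3]$.

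Let the components of $\Delta$ in $\ker J$ and in its orthogonal complement each range over a ball of radius $d^{-7}$. For $s\le d^{-10}$, the second components that give $|\hat y-y|\le s$ have volume at least $d^{-3n}\mathrm{vol}(s)$. By Fubini's theorem, the parameters so obtained have Lebesgue measure at least $e^{-CMd\ell}\mathrm{vol}(s)$. Their density under $\mu$ is at least $\exp(-CMd-CmM\nu^2)$.

Extending the bound to all $s\le1$ costs a further factor $d^{-10n}$. Altogether,
$$\mu(|\hat y-y|\le s)\ge\exp\big(-CMd\ell-Cm\,d^{2/3}\ell^{11}\big)\,\mathrm{vol}(s).$$
Since $Md\ell\le2n\ell^{22}$, both terms in the exponent are $o(\Gamma)$. ∎
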